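# Gradient Flow Keeps Its Distance from the Saddles: Small Initialization, Entropy, and Training Time in Deep Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A Deep Linear Network (DLN) of width $w$, initialized with variance $\sigma^2=w^{-\gamma}$ for $\gamma>1$, starts at a distance of order $\alpha=w^{-(\gamma-1)/2}$ from a saddle. We show that, up to a constant factor, gradient flow never comes closer than this to any saddle. At every depth $L\ge3$, this holds for all $\gamma>1$ for the mean-squared error on arbitrary data and for generic coercive analytic convex costs. When $\gamma<1+\frac{2}{L-1}$, it holds for every coercive analytic convex cost. As a consequence, training reaches a global minimum along a finite chain of saddle-to-saddle paths, and on the way the tangent kernel is, up to constants, an explicit function of the learned matrix. The training time is polynomial in $w$, and exactly of order $\alpha^{-(L-2)}$ for the first two classes of costs. The proof does not need to identify the visited saddles. It rests on a form of the second law of thermodynamics: collapsing a direction of the hidden representation costs more entropy than training removes.

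## 1 Introduction

The scale of the initialization decides how a neural network learns. With large weights, training is governed by a fixed Neural Tangent Kernel (NTK) and is easy to analyze. With small weights, the network learns features and favors simple solutions, but it crosses long plateaus on which it might remain for an uncontrolled time.

Jacot et al. (2021) gave a geometric account of this dichotomy for DLNs with variance $w^{-\gamma}$. For $\gamma<1$ the initialization lies next to a global minimum, and for $\gamma>1$ it lies next to a saddle. In the limit of vanishing variance at fixed width, they described the first escape and conjectured that the trajectory then moves from saddle to saddle until it reaches a global minimum. They also conjectured that all $\gamma>1$ behave similarly, with a low-rank bias paid for by a diverging training time.

Their distance criterion concerns time zero. The obstacle to going further, which they point out, is that a later saddle could be approached along a bad direction. The randomness of the initialization protects the first escape, but it has been processed by a long nonlinear evolution when the next saddle is reached. We show that enough of it survives.

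### 1.1 Contributions

Let $\alpha=\sigma\sqrt w$. For $\gamma>1$, and under the hypotheses of Section 3, we prove the following.

- The distance to the set of saddles stays at least of order $\alpha$ at all times, and the flow converges to a global minimum (Theorem 1).
- The NTK is comparable to an explicit function of the learned matrix, which is lazy below the singular value $\alpha^L$ and balanced above it (Theorem 2).
- The training time is polynomial in $w$, with exact order $\alpha^{-(L-2)}$ for the mean-squared error and for generic costs (Theorem 4).
- Every subsequential limit of the trajectories is a finite chain of saddle-to-saddle paths from the origin to a global minimum (Theorem 5).

No assumption is made on spectral gaps, on the Hessian at the saddles, or on the path taken. For $\gamma$ close enough to $1$ we also obtain exponential convergence on every matrix completion problem (Corollary 3). The main tool is a non-asymptotic entropy inequality (Theorem 6).

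### 1.2 Related Works

Incremental learning is well understood for aligned initializations (Saxe et al., 2014), for diagonal networks (Pesme & Flammarion, 2023) and for several shallow problems (Jin et al., 2023; Martin et al., 2026). For general costs, Jacot et al. (2021) and Li et al. (2021) establish the first step, while the later ones require a hypothesis on the direction of approach. Zhang et al. (2025) give heuristic arguments for many architectures.

Global convergence with a rate is known for DLNs in the kernel regime (Du & Hu, 2019) and under a deficiency margin (Arora et al., 2019). Luo et al. (2025) treat small random initializations for four-layer matrix factorization, with a balancing regularizer and conditions on the target.

The closest works keep the kernel from degenerating by means of conservation laws. For $L=2$, Tu et al. (2024) obtain a formula for the NTK that unifies the lazy and balanced dynamics, and Zhang & Peyré (2026) obtain exponential convergence for Polyak–Łojasiewicz costs. Chizat et al. (2024) prove exponential convergence of the infinite-width limit for $L=3$, scalar output and $\gamma=1$. Theorem 2 extends the formula of Tu et al. to every depth, up to constants. Our additional ingredient is the near-conservation of volume, used in the manner of Jarzynski (1997).

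## 2 Deep Linear Networks

### 2.1 Setup

A DLN is a product $A_\theta=W_L\cdots W_1\in\mathbb R^{n_L\times n_0}$ whose hidden layers have width $w$. The depth $L\ge3$ and the dimensions $n_0,n_L$ are fixed, and $\bar n=n_0+n_L$. We write $\|\cdot\|$ for the operator norm, $\|\theta\|=\max_\ell\|W_\ell\|$, and $|\theta|$ for the Euclidean norm. Singular values $s_1\ge s_2\ge\cdots$ are padded with zeros.

The cost $C$ is convex and twice continuously differentiable. We assume that it attains its minimum $C_{\min}<C(0)$ and that its Hessian is bounded on $\{C\le C(0)+1\}$. The Mean-Squared Error (MSE) $\frac1N\|AX-Y\|_F^2$ and the Matrix Completion (MC) loss qualify unless $0$ minimizes them. We call $C$ *coercive* if its sublevel sets are bounded.

The parameters follow the gradient flow of $\mathcal L(\theta)=C(A_\theta)$ from i.i.d. $\mathcal N(0,\sigma^2)$ entries, where
$$\sigma^2=w^{-\gamma},\qquad\gamma>1,\qquad\alpha=\sigma\sqrt w .$$
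A *saddle* is a critical point of $\mathcal L$ that is not a global minimum, and $d_{\mathrm s}(\theta)$ is the Euclidean distance to the set of saddles. For fixed $0<\epsilon<C(0)-C_{\min}$, the *training time* $t_\epsilon$ is the first time at which $\mathcal L\le C_{\min}+\epsilon$.

"With high probability" means with probability at least $1-e^{-w/3}$ for all large $w$. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $w$, on time, or on the initialization, and $c,K$ denote such constants. Between symmetric operators these symbols refer to the positive semidefinite order.

### 2.2 Symmetries and Invariants

The flow commutes with the rotations $R$ of the hidden layers and with the inclusions $I^{(w\to w')}$ that add neurons with zero weights.

Let $F_\ell=W_\ell\cdots W_1$ and $B_\ell=W_L\cdots W_{\ell+1}$, with $F_0=I$ and $B_L=I$. Then $\dot W_\ell=-B_\ell^T\,\nabla C\,F_{\ell-1}^T$ and $\dot A=-\Theta(\nabla C)$, where the NTK is
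$$\Theta(G)=\sum_{\ell=1}^LB_\ell B_\ell^T\,G\,F_{\ell-1}^TF_{\ell-1}.$$

**Imbalance.** The matrices $D_\ell=W_\ell W_\ell^T-W_{\ell+1}^TW_{\ell+1}$ are constant, even when the cost depends on time (Arora et al., 2018). By the Gaussian operator norm bound (Davidson & Szarek, 2001), the event $\|\theta(0)\|\le3\alpha$ has probability at least $1-Le^{-w/2}$. On this event the trajectory stays in the set of *nearly balanced* networks
$$\mathcal B=\{\theta:\ \|D_\ell\|\le9\alpha^2\text{ for all }\ell\}.$$

**Volume.** Since $A_\theta$ is affine in each parameter, its Laplacian vanishes. Hence
$$\Delta\mathcal L=\operatorname{Tr}(\nabla^2C\,\Theta).\tag{1}$$
This trace is over a space of dimension $n_0n_L$, so the rate at which the flow contracts volume does not grow with $w$.

## 3 Proximity of Saddles During Training

Call a matrix $A$ *critical* if $A^T\nabla C(A)=0$ and $\nabla C(A)A^T=0$. Call $C$ *complementary* if every critical matrix that is not a minimizer satisfies
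$$\operatorname{Rank}A+\operatorname{Rank}\nabla C(A)=\min\{n_0,n_L\}.$$
This property is generic: for any $C$, the cost $C-\langle\Xi,\cdot\rangle$ has it for almost every matrix $\Xi$ (Appendix E). It allows repeated singular values and degenerate Hessians. We consider three cases:

- **(a)** $C$ is real-analytic and coercive, and $1<\gamma<1+\frac2{L-1}$.
- **(b)** $C$ is real-analytic, coercive and complementary, and $\gamma>1$.
- **(c)** $C$ is the MSE on arbitrary data, and $\gamma>1$.

**Theorem 1.** *In each of the cases (a), (b) and (c), with high probability $\theta(t)$ converges to a global minimum and*
$$\inf_{t\ge0}d_{\mathrm s}(\theta(t))\asymp d_{\mathrm s}(\theta(0))\asymp w^{-\frac{\gamma-1}2}.$$

The estimate at $t=0$ is due to Jacot et al. (2021). Its persistence is not a consequence of continuity. The parameters travel a distance of order $1$, and during a plateau of length $t$ some directions contract by a factor $e^{-ct}$, which is far smaller than $\alpha$.

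## 4 The NTK During Training

Define
$$\bar\Theta_A(G)=\big(AA^T+\alpha^{2L}I\big)^{1-\frac1L}\,G+G\,\big(A^TA+\alpha^{2L}I\big)^{1-\frac1L}.$$

**Theorem 2.** *For every cost and every $\gamma>1$ there is $c>0$ such that, with high probability,*
$$\Theta(\theta(t))\asymp\bar\Theta_{A_{\theta(t)}}\qquad\text{and}\qquad d_{\mathrm s}(\theta(t))\gtrsim\alpha\tag{2}$$
*as long as $\int_0^t(1+\|\theta(s)\|)^{2L-2}ds\le cw$. In cases (a), (b) and (c), with high probability (2) holds on all of $[0,t_\epsilon]$. The constants in (2) depend only on $L,n_0,n_L$.*

Directions with singular value below $\alpha^L$ thus keep a kernel of the initial order $\alpha^{2L-2}$. A direction with singular value $s\gg\alpha^L$ has the much larger kernel $s^{2-2/L}$. This disparity is the mechanism behind the low-rank bias, and the lower bound keeps training from stalling.

**Corollary 3.** *Suppose that $\|\nabla C\|_F^2\gtrsim C-C_{\min}$ and $\gamma<1+\frac1{L(L-1)}$. With high probability, (2) holds for all $t\ge0$ and*
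$$\mathcal L(\theta(t))-C_{\min}\le\big(\mathcal L(\theta(0))-C_{\min}\big)\,e^{-c\,\alpha^{2L-2}t}.$$

No coercivity is required here. The corollary applies to the MC loss for any observed positions and values, even if the learned matrix diverges as $w\to\infty$.

## 5 Saddle-to-Saddle Dynamics: $\gamma>1$

### 5.1 Training Time

The next result quantifies the price of a small initialization.

**Theorem 4.** *In cases (b) and (c), with high probability,*
$$t_\epsilon\asymp\alpha^{-(L-2)}=w^{\frac{(\gamma-1)(L-2)}2}.$$
*In case (a), with high probability, $\alpha^{-(L-2)}\lesssim t_\epsilon\lesssim\alpha^{-(L-1)}$.*

In cases (b) and (c), all the plateaus together therefore last at most a constant multiple of the first one.

### 5.2 Limiting Paths

**Theorem 5.** *In each of the cases (a), (b) and (c), there are a width $\bar w$ and events of high probability with the following property. Every sequence of trajectories $\theta_w$ in these events, with $w\to\infty$, has a subsequence along which*
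$$\big\|\theta_w(t_w^j+t)-R_wI^{(\bar w\to w)}\theta^j(t)\big\|\to0\qquad\text{for all }t\in\mathbb R,\ 1\le j\le J,$$
*for some rotations $R_w$ and times $t_w^1<\dots<t_w^J$. Here $\theta^j$ is a gradient flow path of the width-$\bar w$ network from a critical point $\vartheta^{j-1}$ to a critical point $\vartheta^j$, where $\vartheta^0=0$ and $\vartheta^J$ is a global minimum.*

This is the first half of the Saddle-to-Saddle conjecture of Jacot et al. (2021), transposed to finite $\gamma$ and taken along subsequences. We do not claim its second half, which says that the chain is deterministic and that the rank grows by one at each step.

### 5.3 A Second Law for Gradient Flow

The *minimal gain* $\mu(\theta)$ is the largest $\mu\ge0$ such that
$$|F_\ell x|\ge\mu|F_{\ell-1}x|\quad\text{and}\quad|B_\ell^Ty|\ge\mu|B_{\ell+1}^Ty|\qquad\text{for all }x,y\text{ and }1\le\ell\le L-1 .$$
It is close to $\alpha$ at initialization and vanishes at every saddle.

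We now allow a deterministic time-dependent cost $C_t$, not necessarily convex. On each of finitely many time intervals, it is defined on a fixed open set and its first two derivatives are jointly continuous. By (1), the entropy that its gradient flow removes up to time $t$ is
$$S(t)=\int_0^t\operatorname{Tr}\big(\nabla^2C_s\,\Theta\big)\,ds .$$

**Theorem 6.** *There is $K=K(L,n_0,n_L)\ge1$ such that, for all $w\ge2\bar n$, $\sigma>0$, $t,s\ge0$, $b\ge2$ and $0<\delta\le1$,*
$$\mathbb P\Big(\|\theta(0)\|\le3\alpha,\ \ S(t)\le s,\ \ \|\theta(t)\|\le b\alpha,\ \ \mu(\theta(t))\le\delta\alpha\Big)\le e^{s}\,K^w\,b^K\,\delta^{\,w-\bar n}.$$
*The event includes the existence of the flow up to time $t$.*

Reducing the gain by a factor $\delta$ thus costs an entropy of about $w\log(1/\delta)$. It is essential that the exponent of $b$ does not grow with $w$, because we need $b\asymp1/\alpha$.

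### 5.4 Sketch of Proof

A large singular value $s$ of a layer comes with a singular vector in $\mathbb R^w$, which contributes a volume of order $(s/\alpha)^w$. Near-balancedness forces the next layer to align with this vector, which costs a factor $(\alpha/s)^w$. The two factors cancel, so the growth of learned directions frees no volume that could pay for the collapse of another direction. Liouville's formula then gives Theorem 6.

As long as $\mu\gtrsim\alpha$, linear algebra gives (2), and the Łojasiewicz inequality bounds the length and the duration of training. In case (a) the duration is $o(w)$, so $S=o(w)$ and the argument closes.

For larger $\gamma$ the plateaus last longer than $w$, and the flow can remove too much entropy. Most of it, however, comes from directions that have already been learned. In coordinates adapted to the rank, we show that every trajectory is shadowed by one of only $e^{o(w)}$ deterministic flows, each of which removes entropy $O(\log w)$. We then apply Theorem 6 to these flows.

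## 6 Conclusion

The distance to the saddles, introduced as a criterion at initialization, controls the whole of training in the Saddle-to-Saddle regime. Its persistence gives global convergence, the size of the kernel and the length of the plateaus without any knowledge of which saddles are visited.

The results have three limitations. They concern gradient flow, and their constants depend on the input and output dimensions. For costs that are neither complementary nor the MSE, the range $\gamma\ge1+\frac2{L-1}$ and the exact training time remain open. Identity (1) holds for every model that is affine in each parameter, which suggests that the method could apply to tensor networks and gated architectures.

## References

- Arora, Cohen, Hazan (2018). On the optimization of deep networks: implicit acceleration by overparameterization. ICML.
- Arora, Cohen, Golowich, Hu (2019). A convergence analysis of gradient descent for deep linear neural networks. ICLR.
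- Bhatia (2007). *Positive Definite Matrices*. Princeton University Press.
- Chizat, Colombo, Fernández-Real, Figalli (2024). Infinite-width limit of deep linear neural networks. arXiv:2211.16980.
- Davidson, Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*.
- Du, Hu (2019). Width provably matters in optimization for deep linear neural networks. ICML.
- Fliess (1981). Fonctionnelles causales non linéaires et indéterminées non commutatives. Bull. Soc. Math. France 109.
- Jacot, Ged, Şimşek, Hongler, Gabriel (2021). Saddle-to-saddle dynamics in deep linear networks. arXiv:2106.15933.
- Jarzynski (1997). Nonequilibrium equality for free energy differences. Phys. Rev. Lett. 78.
- Jin, Li, Lyu, Du, Lee (2023). Understanding incremental learning of gradient descent. ICML.
- Li, Luo, Lyu (2021). Towards resolving the implicit bias of gradient descent for matrix factorization. arXiv:2012.09839.
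- Łojasiewicz (1984). Sur les trajectoires du gradient d'une fonction analytique. Seminari di Geometria, Bologna.
- Luo, Xu, Gao, Fazel, Du (2025). Global convergence of four-layer matrix factorization under random initialization. arXiv:2511.09925.
- Martin, Bach, Biroli (2026). Silent alignment in two-layer linear networks. arXiv:2610.29864.
- Muirhead (1982). *Aspects of Multivariate Statistical Theory*. Wiley.
- Pesme, Flammarion (2023). Saddle-to-saddle dynamics in diagonal linear networks. NeurIPS.
- Saxe, McClelland, Ganguli (2014). Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. ICLR.
- Tu, Aranguri, Jacot (2024). Mixed dynamics in linear networks. arXiv:2405.17580.
- Zhang, Peyré (2026). Global exponential convergence of two-layer linear network training. arXiv:2610.09356.
- Zhang, Saxe, Latham (2025). Saddle-to-saddle dynamics explains a simplicity bias across neural network architectures. arXiv:2512.20607.

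# Appendix

Appendix A contains the linear algebra, and Appendix B proves Theorem 6. Appendix C treats general costs and case (a). Appendix D treats cases (b) and (c). Appendix E completes the proofs. In A and B, constants depend only on $L,n_0,n_L$ unless stated otherwise.

## A Nearly Balanced Networks

If $F_{L-1}$ is injective, let $E_\ell=\operatorname{Im}F_\ell$ for $\ell<L$ and $E_L=\mathbb R^{n_L}$. As a map from $E_{\ell-1}\oplus E_{\ell-1}^\perp$ to $E_\ell\oplus E_\ell^\perp$,
$$W_\ell=\begin{pmatrix}T_\ell&N_\ell\\0&M_\ell\end{pmatrix}.$$
The condition on the $F_\ell$ in the definition of $\mu$ says that $s_{n_0}(T_\ell)\ge\mu$ for $\ell\le L-1$.

**Lemma 7.** *Let $\theta\in\mathcal B$.*

1. *We have $\|\theta\|\lesssim\alpha+\|A_\theta\|^{1/L}$.*
2. *If $F_{L-1}$ is injective, then $\|W_\ell|_{E_{\ell-1}^\perp}\|^2$, $\|T_{\ell+1}^TT_{\ell+1}-T_\ell T_\ell^T\|$ and $\|T_{\ell+1}^TN_{\ell+1}\|$ are all at most $9L\alpha^2$.*

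*Proof.* (1) This is standard (cf. Arora et al., 2019). We have
$$W_\ell^T(W_{\ell+1}^TW_{\ell+1})^jW_\ell=(W_\ell^TW_\ell)^{j+1}+O(\alpha^2\|\theta\|^{2j}).$$
By induction, $A^TA=(W_1^TW_1)^L+O(\alpha^2\|\theta\|^{2L-2})$. Since $\|\theta\|^2\le\|W_1\|^2+9L\alpha^2$, the claim follows.

(2) With respect to $E_\ell\oplus E_\ell^\perp$,
$$D_\ell=\begin{pmatrix}T_\ell T_\ell^T+N_\ell N_\ell^T-T_{\ell+1}^TT_{\ell+1}&N_\ell M_\ell^T-T_{\ell+1}^TN_{\ell+1}\\ *&M_\ell M_\ell^T-N_{\ell+1}^TN_{\ell+1}-M_{\ell+1}^TM_{\ell+1}\end{pmatrix}.$$
Since $E_0^\perp=0$, the lower right block gives $\|W_\ell|_{E_{\ell-1}^\perp}\|^2\le9(\ell-1)\alpha^2$ by induction. The two upper blocks give the other bounds. ∎

**Lemma 8.** *Let $\theta\in\mathcal B$ satisfy $\mu(\theta)\ge\delta\alpha$ with $0<\delta\le1$, and let $A=A_\theta$. The following hold with constants that also depend on $\delta$.*

1. *For $0\le\ell<L$, we have $F_\ell^TF_\ell\asymp(A^TA+\alpha^{2L}I)^{\ell/L}$ and $B_{L-\ell}B_{L-\ell}^T\asymp(AA^T+\alpha^{2L}I)^{\ell/L}$.*
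2. *$\Theta\asymp\bar\Theta_A$.*
3. *$d_{\mathrm s}(\theta)\gtrsim\alpha$.*
4. *For $0\le k\le\min\{n_0,n_L\}$, there are orthogonal projections $P_1,\dots,P_{L-1}$ of rank $k$ such that, with $P_0=I$ and $P_L=I$,*
$$\|W_\ell-P_\ell W_\ell P_{\ell-1}\|\lesssim\alpha+s_{k+1}(A)^{1/L}.$$

*Proof.* We rescale the weights so that $\alpha=1$.

(1) Let $\Gamma_\ell=F_\ell^TF_\ell$ for $\ell<L$, and $\Gamma_L=A^TA+\Gamma_{L-1}$. We use the geometric mean $\#$ of positive definite matrices. It is monotone, homogeneous of degree $\frac12$ in each argument and compatible with congruences, and it equals $(PQ)^{1/2}$ when $P$ and $Q$ commute (Bhatia, 2007, Chapter 4).

Fix $1\le\ell<L$. In the variable $F_\ell x\in E_\ell$, the forms $\Gamma_{\ell-1},\Gamma_\ell,\Gamma_{\ell+1}$ become $P^{-1},I,P'$. Here $P=T_\ell T_\ell^T$ and $P'=T_{\ell+1}^TT_{\ell+1}$, with $I$ added to $P'$ if $\ell=L-1$. Both matrices are at least $\delta^2I$, and $\|P-P'\|\lesssim1$ by Lemma 7. Hence $P\asymp P'$, which gives
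$$\Gamma_{\ell-1}\#\Gamma_{\ell+1}\asymp\Gamma_\ell .$$

Let $a_\ell\ge0$ be minimal such that $e^{-a_\ell}\Gamma_L^{\ell/L}\preceq\Gamma_\ell\preceq e^{a_\ell}\Gamma_L^{\ell/L}$. Then $a_0=a_L=0$ and $a_\ell\le\frac12(a_{\ell-1}+a_{\ell+1})+K$. The discrete maximum principle gives $a_\ell\le K\ell(L-\ell)$, so $\Gamma_\ell\asymp\Gamma_L^{\ell/L}$.

In particular, $\delta^{2L-2}I\preceq\Gamma_{L-1}\preceq\frac12\Gamma_L+KI$, and therefore $\Gamma_L\asymp A^TA+I$. Operator monotonicity of $x\mapsto x^{\ell/L}$ gives the first claim. The second is the first one for the transposed network.

(2) Let $p_a=(s_a(A)^2+1)^{1/L}$. By (1), in the singular bases of $A$,
$$\langle G,\Theta G\rangle\asymp\sum_{a,b}G_{ab}^2\sum_{\ell=1}^Lp_a^{L-\ell}p_b^{\ell-1}\asymp\sum_{a,b}G_{ab}^2\,(p_a^{L-1}+p_b^{L-1})=\langle G,\bar\Theta_AG\rangle .$$

(3) Let $\|\theta'-\theta\|\le\eta$ and $x\ne0$. Write $F'_\ell x=x_\ell+y_\ell$ with $x_\ell\in E_\ell$ and $y_\ell\perp E_\ell$, so that $y_0=0$. For $\ell<L$, Lemma 7 gives
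$$|y_\ell|\le K|y_{\ell-1}|+\eta|F'_{\ell-1}x|,\qquad|x_\ell|\ge\delta|x_{\ell-1}|-K|y_{\ell-1}|-\eta|F'_{\ell-1}x| .$$
If $\eta$ is a small enough constant, induction yields $|x_\ell|\ge\frac\delta2|x_{\ell-1}|$ and $|y_\ell|\lesssim\eta|x_\ell|$. So $F'_{L-1}$ is injective. The gradient with respect to the last layer, $\nabla C\,F_{L-1}'^{\,T}$, then vanishes only if $\nabla C=0$. By convexity, $\theta'$ is not a saddle.

(4) Let $\rho=1+s_{k+1}(A)^{1/L}$. By (1), $s_{k+1}(W_1)\lesssim\rho$. Weyl's inequality extends this bound to every layer. Let $P_\ell$ project onto $k$ leading left singular vectors of $W_\ell$. Then $\|(I-P_\ell)W_\ell\|\lesssim\rho$, and
$$\|W_{\ell+1}(I-P_\ell)\|^2\le\|(I-P_\ell)W_\ell\|^2+9\lesssim\rho^2.\qquad∎$$

## B Proof of Theorem 6

Write $n=n_0$. Let $\mathcal D$ be the set of $\theta\in\mathcal B$ such that $\|\theta\|\le b\alpha$ and $\min_{\ell<L}s_n(T_\ell)\le\delta\alpha$. We ignore the null set on which $F_{L-1}$ is not injective. Let $p$ be the Gaussian density of the initialization.

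**Lemma 9.** *We have*
$$\int_{\mathcal D}e^{L\|W_1\|_F^2/2\sigma^2}\,p(\theta)\,d\theta\le K^wb^K\delta^{\,w-n}.$$

*Proof.* Rescale so that $\alpha=1$ and $\sigma^2=1/w$. Give $E_\ell$, for $\ell<L$, the Gram–Schmidt basis of the columns of $F_\ell$. Give $E_\ell^\perp$ an orthonormal basis that depends measurably on $F_\ell$.

*The law of the blocks.* Given the earlier layers, the restrictions of $W_\ell$ to $E_{\ell-1}$ and to $E_{\ell-1}^\perp$ are independent Gaussian matrices. For $\ell<L$, the first has $T_\ell$ as its triangular QR factor and determines the basis of $E_\ell$. It follows that $T_1,\dots,T_L,N_2,\dots,N_L$ are independent under $p$, and that $T_L$ and the $N_\ell$ have i.i.d. $\mathcal N(0,1/w)$ entries.

For $\ell<L$, Bartlett's decomposition (Muirhead, 1982) says that $\sqrt w\,T_\ell$ has independent entries, with law $\chi_{w-a+1}$ at position $(a,a)$ and $\mathcal N(0,1)$ above the diagonal. By Stirling's formula, the density of $T_\ell$ on $\{\|T\|\le b\}$ is at most
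$$K^w\prod_aT_{aa}^{\,w-a}\,e^{-w\|T\|_F^2/2}\le K^wb^{n^2}(\det T)^{w-n}e^{-w\|T\|_F^2/2}.$$
The density of $T_L$ is at most $K^we^{-w\|T_L\|_F^2/2}$.

*The Gaussian weights cancel.* On $\mathcal B$, Lemma 7 and Weyl's inequality give
$$|s_a(T_\ell)^2-s_a(T_1)^2|\le9L^2\qquad\text{for all }a\le n,\ \ell\le L.\tag{3}$$
Since $\|W_1\|_F=\|T_1\|_F$, this implies
$$e^{wL\|W_1\|_F^2/2}\prod_{\ell=1}^Le^{-w\|T_\ell\|_F^2/2}\le K^w .$$

*The large singular values cancel.* For $\ell\ge2$, let $e_a$ be the left singular vectors of $T_\ell$. On $\mathcal B$ we have $s_a(T_\ell)|N_\ell^Te_a|\le9L$. Given the $T_\ell$, the vectors $N_\ell^Te_a\in\mathbb R^{w-n}$ are independent with $\mathcal N(0,1/w)$ entries. Such a vector has norm at most $r$ with probability at most $(Kr)^{w-n}$. So these constraints have conditional probability at most
$$K^w\prod_{\ell=2}^L\prod_a\max\{1,s_a(T_\ell)\}^{-(w-n)}.$$
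By (3), we may replace $T_\ell$ by $T_{\ell-1}$ in this product after enlarging $K$.

Multiplying the three bounds, the integrand with respect to $dT_1\cdots dT_L$ is at most
$$K^wb^K\prod_{\ell=1}^{L-1}\prod_{a\le n}\min\{1,s_a(T_\ell)\}^{w-n}\le K^wb^K\delta^{\,w-n}.$$
The domain of integration has volume at most $b^K$. ∎

*Proof of Theorem 6.* The map $\theta(0)\mapsto\theta(t)$ is a $C^1$ diffeomorphism from its open domain onto its image. By (1) and Liouville's formula, its Jacobian determinant is $e^{-S(t)}$.

Since $\operatorname{Tr}D_\ell$ is constant, all the $\|W_\ell\|_F^2$ change by the same amount. Hence $|\theta(t)|^2-|\theta(0)|^2\le L\|W_1(t)\|_F^2$, that is,
$$p(\theta(0))\le p(\theta(t))\,e^{L\|W_1(t)\|_F^2/2\sigma^2}.$$
A change of variables and Lemma 9 give
$$\mathbb P\big(S(t)\le s,\ \theta(t)\in\mathcal D\big)\le e^sK^wb^K\delta^{\,w-n_0}.$$
On the event of the theorem, either $\theta(t)\in\mathcal D$ or the same holds for the transposed network. Adding the two bounds finishes the proof. ∎

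## C Arbitrary Costs

From now on we work on the event $\|\theta(0)\|\le3\alpha$, with $w$ large. With $K$ from Theorem 6, set $\kappa=1/(2e^3K)$ and
$$\tau=\inf\{t:\ \mu(\theta(t))\le\kappa\alpha\}.$$
For every deterministic cost $C_t$ and every fixed $t$, Theorem 6 gives
$$\mathbb P\big(\|\theta(0)\|\le3\alpha,\ S(t)\le w,\ \|\theta(t)\|\le w,\ \mu(\theta(t))\le2\kappa\alpha\big)\le w^{O(1)}e^{-2w}.\tag{4}$$
By (4) at $t=0$, we may assume $\tau>0$. Then Lemma 8 gives (2) on $[0,\tau]$, and $\mu(\theta(\tau))=\kappa\alpha$ if $\tau<\infty$.

There is an exponent $q=q(\gamma,L)$ such that
$$\|\theta\|\le w,\quad\mu(\theta)\ge\tfrac12\kappa\alpha,\quad\|\theta'-\theta\|\le w^{-q}\quad\Longrightarrow\quad\tfrac23\le\frac{\mu(\theta')}{\mu(\theta)}\le\tfrac32.\tag{5}$$
Indeed, the matrices $F_\ell$ and $B_\ell^T$ that define $\mu$ have smallest singular value at least $(\kappa\alpha/2)^L$, and they change by at most $L(2w)^Lw^{-q}$.

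### C.1 Times of Order $w$

**Proposition 10.** *There is $c>0$ such that, with high probability, $\int_0^\tau(1+\|\theta\|)^{2L-2}dt>cw$.*

*Proof.* Suppose the integral is at most $cw$, so that $\tau\le cw$. Since $\operatorname{Tr}(\nabla^2C\,\Theta)\lesssim\|\theta\|^{2L-2}$, we have $S\le w$ on $[0,\tau]$ if $c$ is small. Moreover $\int|\dot\theta|^2dt\lesssim1$, so $\|\theta\|\lesssim\sqrt w$ on this interval, and the speed is bounded by a power of $w$.

Take a deterministic grid of $w^{O(1)}$ times in $[0,cw]$, fine enough that the last grid point $t\le\tau$ satisfies $\|\theta(t)-\theta(\tau)\|\le w^{-q}$. By (5), the event in (4) occurs at this grid point. A union bound finishes the proof. ∎

This proves the first part of Theorem 2.

*Proof of Corollary 3.* Let $\lambda=\alpha^{2L-2}$ and $\mathcal E=\mathcal L-C_{\min}$. Let $\tau'\ge\tau$ be the first time at which $\mu\le\kappa\alpha/2$. On $[0,\tau']$, Lemma 8 gives $-\dot{\mathcal E}=|\dot\theta|^2\gtrsim\lambda\mathcal E$. Thus $\mathcal E(t)\le\mathcal E(0)e^{-c\lambda t}$, and the path has length $O(\sqrt{\mathcal E(t)/\lambda})$ on $[t,\tau']$. In particular $\|\theta\|\lesssim\lambda^{-1/2}$.

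Let $t_1=\lambda^{-1}\log^2w$. The integral of Proposition 10, taken over $[0,\min\{t_1,\tau'\}]$, is $O(\lambda^{-L}\log^2w)=o(w)$. Hence $\tau>t_1$ with high probability. The length on $[t_1,\tau']$ is less than $w^{-q}$, so (5) forces $\tau'=\infty$. ∎

### C.2 Analytic Costs

We now assume (a), (b) or (c).

**Boundedness.** There is a constant $M$ such that $\|\theta(t)\|\le M$ for all $t$. For coercive costs this follows from Lemma 7. For the MSE, let $\Pi$ project onto $\operatorname{Im}X$. Then $A\Pi$ is bounded because the loss is, and $W_1(I-\Pi)$ is constant. So $\|A\|\lesssim1+\alpha\|\theta\|^{L-1}$, and Lemma 7 applies again.

**Critical values.** We use the following consequences of the Łojasiewicz inequality (Łojasiewicz, 1984). On a compact set, an analytic function $f$ has a finite set $\mathcal V$ of critical values, and $|\nabla f|\gtrsim\operatorname{dist}(f,\mathcal V)^{1-\eta}$ for some $\eta\in(0,1)$. Bounded gradient trajectories of $f$ converge.

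Apply this to the loss of the network of width $\bar n$ on $\{\|\theta\|\le M+1\}$, and add $C_{\min}$ to $\mathcal V$. At any width, a critical point with $\|\theta\|\le M+1$ has its value in $\mathcal V$. Indeed, compressing layer $\ell$ to an $\bar n$-dimensional space containing $\operatorname{Im}F_\ell+\operatorname{Im}B_\ell^T$ changes neither $A_\theta$ nor the gradient.

**Length and duration.** Let
$$g(A)=\big\|(AA^T)^{\frac{L-1}{2L}}\nabla C(A)\big\|_F+\big\|\nabla C(A)(A^TA)^{\frac{L-1}{2L}}\big\|_F .$$
It vanishes exactly at the critical matrices. It is comparable to the gradient norm at a balanced factorization of $A$ of width $\bar n$, so $g(A)\gtrsim\operatorname{dist}(C(A),\mathcal V)^{1-\eta}$. By (2), on $[0,\tau]$,
$$|\dot\theta|\gtrsim\alpha^{L-1}\|\nabla C\|_F+g(A).\tag{6}$$
The length element is $-d\mathcal L/|\dot\theta|$, so
$$\int_s^t|\dot\theta|\lesssim\big(\mathcal L(\theta(s))-\mathcal L(\theta(t))\big)^\eta\qquad\text{for }s\le t\le\tau.\tag{7}$$

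Let $\tau_*=\min\{\tau,t_\epsilon\}$. Until $\tau_*$, the matrix $A$ lies in the compact set
$$\mathcal K=\{A:\ \|A\|\le M^L,\ C(A)\ge C_{\min}+\epsilon\},$$
on which $\|\nabla C\|_F\gtrsim1$. By (6) and (7), $\tau_*\lesssim\alpha^{-(L-1)}$.

In case (a) this is $o(w)$. Proposition 10 then shows that, with high probability, $\tau>t_\epsilon$ and $t_\epsilon\lesssim\alpha^{-(L-1)}$.

## D Proofs for Every $\gamma>1$

We assume (b) or (c). The estimates of D.1 and D.2 are deterministic and hold on $[0,\tau_*]$.

### D.1 Coordinates Adapted to the Rank

In any local coordinates $(\chi_a)$ on matrices, the gradient flow reads
$$\dot\theta=\sum_au_a(t)V_a(\theta),\qquad V_a=\nabla_\theta\,\chi_a(A_\theta),\qquad u_a=-\frac{\partial C}{\partial\chi_a}.$$
We regard the $u_a$ as controls. Each layer of $V_a$ has rank at most $n_0$, so its Euclidean and operator norms are comparable.

To each $A_*\in\mathcal K$ we attach a ball $U$ around $A_*$, coordinates on $U$, exponents $d_a$ and a scale $\rho$. We define the *weighted speed*
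$$\nu=\sum_a\rho^{d_a}|u_a|.$$

**If $A_*$ is not critical,** we take the entries of $A$ as coordinates, $d_a=0$ and $\rho=1$, and a ball on which $g\gtrsim1$. By (6), $\nu\lesssim1\lesssim|\dot\theta|$ there.

**If $A_*$ is critical,** let $k$ be its rank. Then $k<\min\{n_0,n_L\}$, since $\nabla C(A_*)\ne0$. Write matrices in blocks in the singular bases of $A_*$, with $A_{11}$ of size $k\times k$. Only the $22$ block of $\nabla C(A_*)$ is nonzero. We take:

- *tangential* coordinates, with $d_a=0$: the entries of $A_{11},A_{12},A_{21}$;
- *normal* coordinates, with $d_a=L-2$: the entries of $Q=A_{22}-A_{21}A_{11}^{-1}A_{12}$.

The normal controls are the entries of $-(\nabla C)_{22}$. The entries of $Q$ are $(k+1)$-minors of $A$ divided by $\det A_{11}$, and subtracting $Q$ from $A_{22}$ leaves a matrix of rank $k$. Hence $\|Q\|\asymp s_{k+1}(A)$. We set
$$\rho=\big(\alpha^{2L}+\|Q\|_F^2\big)^{1/2L}\asymp\alpha+s_{k+1}(A)^{1/L}.$$
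Shrinking $U$ makes $\rho$ as small as we wish for large $w$, and it does not worsen any constant below.

**Orders of vanishing.** Fix a point $\theta$ of the trajectory with $A_\theta\in U$, where $A_*$ is critical. Let $\pi$ be the projection $(W_\ell)\mapsto(P_\ell W_\ell P_{\ell-1})$ given by Lemma 8(4), and let $Z$ be its image. Then $\|\theta-\pi\theta\|\lesssim\rho$.

On a complex $\|\cdot\|$-ball of fixed radius around $\pi\theta$, the maps $V_a$, $\langle V_a,V_b\rangle$ and $\operatorname{div}V_a$ are holomorphic and bounded independently of $w$. For the divergence this follows from (1), applied to $\chi_a$.

For $\vartheta$ in this ball, put $\zeta=\vartheta-\pi\vartheta$. Each layer of $\vartheta$ is within $\|\zeta\|$ of a matrix of rank at most $k$. Therefore
$$\|\wedge^{k+1}A_\vartheta\|\le\prod_\ell\|\wedge^{k+1}W_\ell\|\lesssim\|\zeta\|^L,$$
and $Q(A_\vartheta)$ vanishes to order $L$ on $Z$. In addition, every $V_b$ is tangent to $Z$ along $Z$, by the inclusion symmetry. We apply the Cauchy estimates and the Schwarz lemma on the complex line through $\pi\vartheta$ and $\vartheta$. On a smaller ball of fixed radius, for $a$ normal and $b$ tangential, they give
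$$\begin{aligned}\|V_a\|&\lesssim\|\zeta\|^{L-1},&\qquad\|DV_a\|+|\operatorname{div}V_a|&\lesssim\|\zeta\|^{L-2},\\ |\langle V_a,V_b\rangle|&\lesssim\|\zeta\|^{L},&\qquad\|(1-\pi)V_b\|&\lesssim\|\zeta\|.\end{aligned}\tag{8}$$

**Lemma 11.** *Let $A_*$ be critical and $H=-\langle(\nabla C)_{22},Q\rangle$. If $U$ is small enough, then while $A\in U$,*
$$\nu\lesssim|\dot\theta|+\rho^{L-2},\qquad|\dot\rho|\lesssim\rho\,\nu,\qquad|H|\lesssim\rho^L,\qquad\dot H\ge c\rho^{2L-2}-K\rho^L|\dot\theta| .$$

*Proof.* Let $V=\sum_{a\text{ normal}}u_aV_a$. By (8), $|V|\lesssim\rho^{L-1}$. Let $G_0$ be the matrix of tangential controls, whose $22$ block is zero. By (2) and the proximity of $A$ to $A_*$,
$$|\dot\theta-V|^2=\langle G_0,\Theta G_0\rangle\gtrsim\|A^TG_0\|_F^2+\|G_0A^T\|_F^2\gtrsim\|G_0\|_F^2 .$$
So the tangential controls are $O(|\dot\theta|+\rho^{L-1})$, which gives the first bound. By (8), $\|\dot Q\|\lesssim\rho^L\nu$, which gives the second. The third is immediate. Differentiating $H$ and using (8) again,
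$$\dot H\ge|V|^2-K\rho^L\big(|\dot\theta|+\rho^{L-1}\big).$$
Since $\rho$ is small, it remains to prove that $|V|\gtrsim\rho^{L-1}$.

We have $|V|^2=\langle G,\Theta G\rangle$ for $G=\sum_{a\text{ normal}}u_a\nabla\chi_a(A)$, and $G\to-\nabla C(A_*)$ as $A\to A_*$. Let $e$ and $f$ be the $(k+1)$-th left and right singular vectors of $A$. By (2),
$$|V|\gtrsim\alpha^{L-1}+\rho^{L-1}\big(|G^Te|+|Gf|\big).$$
Both $|A_*^Te|$ and $|A_*f|$ are at most $2\|A-A_*\|$.

In case (b), the $22$ block of $\nabla C(A_*)$ has full rank. So this block or its transpose is injective, and $|G^Te|+|Gf|\gtrsim1$ when $U$ is small.

In case (c), $\nabla C=\frac2N(AXX^T-YX^T)$. Let $P$ project onto $(\operatorname{Im}YX^T)^\perp$. Then
$$\frac d{dt}\|PW_L\|_F^2=-\frac4N\|PAX\|_F^2\le0,$$
so $\|PW_L\|\lesssim\alpha$. Lemma 8(1) gives $W_LW_L^T\gtrsim\rho^2ee^T$, and hence $\rho|Pe|\lesssim\alpha$. If $|Pe|\ge\frac12$, then $\rho\lesssim\alpha$ and the term $\alpha^{L-1}$ suffices. Otherwise $|XY^Te|\gtrsim1$, while $A^Te$ is small, so $|G^Te|\gtrsim1$. ∎

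### D.2 Duration of the Plateaus

Cover $\mathcal K$ by finitely many of the balls $U$. By (7), we can cut $[0,\tau_*]$ into $O(1)$ *stages*. During each stage the path has length at most a small constant $\delta_0$, and $A$ stays in one ball.

**Lemma 12.** *We have $\tau_*\lesssim\alpha^{-(L-2)}$ and $\int_0^{\tau_*}\nu\,dt\lesssim\log w$.*

*Proof.* A stage in a ball with non-critical center contributes $O(1)$ to both quantities.

Cut any other stage into intervals on which $\int\rho^{L-2}dt=1$, with a smaller value allowed on the last one. Let $H_j$ and $\rho_j$ be the values at the start of the $j$-th interval. By Lemma 11, $\rho\asymp\rho_j$ on this interval. If $\delta_0$ is small enough, every complete interval satisfies
$$H_{j+1}-H_j\ge(c-K\delta_0)\,\rho_j^L\gtrsim|H_j|+\alpha^L .$$
So each dyadic range of $|H|+\alpha^L$ contains $O(1)$ of the $H_j$, and there are $O(\log\frac1\alpha)$ intervals. This bounds $\int\nu\,dt$. The duration of the stage is at most a constant times
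$$\sum_j\rho_j^{-(L-2)}\lesssim\sum_j\big(|H_j|+\alpha^L\big)^{-\frac{L-2}L}\lesssim\alpha^{-(L-2)}.\qquad∎$$

### D.3 Shadowing by Deterministic Flows

Let $h=w^{-1/2}$. Cut the stages into *pieces* on which $\int\nu\,dt\le h$. By Lemma 12, a number $m\lesssim h^{-1}\log w$ of pieces suffices.

On a piece starting at $\theta_j$, let $\bar\rho$ be the power of two such that $\bar\rho\le\rho(\theta_j)<2\bar\rho$. Set $\tilde V_a=\bar\rho^{-d_a}V_a$ and $\tilde u_a=\bar\rho^{\,d_a}u_a$. Since $|\dot\rho|\lesssim\rho\nu$, we have $\int\sum_a|\tilde u_a|\,dt\le2h$.

For any control $v$ on a bounded time interval with $\int\sum_a|v_a|\,dt\le2h$, let $\Phi_v$ be the flow map of $\dot\vartheta=\sum_av_a\tilde V_a(\vartheta)$ over that interval. The *iterated integrals* of order $i$ of $v$ are the numbers
$$\int_{t_1<\dots<t_i}v_{a_1}(t_1)\cdots v_{a_i}(t_i)\,dt_1\cdots dt_i .$$

**Lemma 13.** *Let $\|\vartheta-\theta_j\|\le\alpha$, and let $r\ge1$ be a fixed integer.*

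1. *The flow from $\vartheta$ exists, and the divergence integrated along it is $O(h)$.*
2. *$\|\Phi_v(\vartheta)-\Phi_v(\theta_j)\|\le e^{Kh}\|\vartheta-\theta_j\|$.*
3. *If the iterated integrals of two such controls $v,v'$ agree within $h^{r+1}$ up to order $r$, then $\|\Phi_v(\theta_j)-\Phi_{v'}(\theta_j)\|\le K_rh^{r+1}$.*

*Proof.* Suppose that the center of the ball is critical, and take the projection $\pi$ attached to $\theta_j$. Write points as $z+\bar\rho\xi$, with $z\in Z$ and $\pi\xi=0$. Both starting points have $\|\xi\|\lesssim1$. In these coordinates, $\tilde V_a$ has components $\pi\tilde V_a$ and $\bar\rho^{-1}(1-\pi)\tilde V_a$.

By (8), these components are holomorphic and $O(1)$ on a convex complex domain that contains a ball of fixed radius around each starting point. The flow moves by $O(h)$ in these coordinates, so it stays in the domain. There, (8) also gives $\|D\tilde V_a\|+|\operatorname{div}\tilde V_a|\lesssim1$ in the original coordinates. This proves (1), and (2) follows by Grönwall's inequality.

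For (3), we use the Chen–Fliess expansion (Fliess, 1981). Starting from the coordinate map $\phi=(z,\xi)$, iterate $r+1$ times the identity
$$\phi(\vartheta(t))=\phi(\vartheta(0))+\sum_a\int_0^tv_a(s)\,(\tilde V_a\phi)(\vartheta(s))\,ds .$$
All the derivatives $\tilde V_{a_1}\cdots\tilde V_{a_i}\phi$ with $i\le r+1$ are $O_r(1)$, by the Cauchy estimates. So $\Phi_v(\theta_j)-\theta_j$ is a combination of the iterated integrals up to order $r$, with bounded coefficients independent of $v$, plus a remainder $O_r(h^{r+1})$.

If the center is not critical, the same proof applies in the original coordinates. ∎

**Proposition 14.** *In cases (b) and (c), with high probability, $\tau>t_\epsilon$.*

*Proof.* Call an initialization *bad* if $\|\theta(0)\|\le3\alpha$ and $0<\tau\le t_\epsilon$. Then $\tau=\tau_*$ is finite. The *code* of a bad initialization lists, for each piece, the ball $U$, the number $\bar\rho$, and the iterated integrals of $\tilde u$ up to order $r$, rounded to multiples of $h^{r+1}$. Each piece has $w^{O_r(1)}$ possible entries, so the number of codes is at most
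$$\exp\big(K_r\sqrt w\,\log^2w\big).$$

For each code that occurs, choose one bad initialization with this code. Its coordinates and controls define a deterministic time-dependent cost
$$\tilde C_t(A)=-\sum_au_a(t)\chi_a(A)$$
on a deterministic interval $[0,\tilde\tau]$.

Now take any bad initialization with the same code, and run the gradient flow $\tilde\theta$ of $\tilde C_t$ from it. Let $e_j$ be the distance between $\tilde\theta$ and the true trajectory at the ends of their respective $j$-th pieces. Then $e_0=0$. As long as $e_j\le\alpha$, Lemma 13 gives
$$e_{j+1}\le e^{Kh}e_j+K_rh^{r+1}.$$
Since $mh\lesssim\log w$, it follows that $e_j\le K_rw^{K'-r/2}$, where $K'$ does not depend on $r$. Fix $r$ so that this is less than $\min\{\alpha,w^{-q}\}$ for large $w$. The induction then runs through all the pieces.

By (5), $\mu(\tilde\theta(\tilde\tau))\le2\kappa\alpha$. Also $\|\tilde\theta(\tilde\tau)\|\le M+1$, and by Lemma 13(1) the entropy removed along $\tilde\theta$ is $O(mh)\le w$. So every bad initialization belongs to the event in (4) for the cost attached to its code. Summing over the codes, the bad initializations have probability at most $e^{-w}$. ∎

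## E End of the Proofs

In all three cases we have shown that $\tau>t_\epsilon$ with high probability. This completes the proof of **Theorem 2**.

**Proof of Theorem 4.** The upper bounds are in Appendix C.2 and Lemma 12. For the lower bound, $\|\dot\theta\|\lesssim\|\theta\|^{L-1}$ shows that $\|\theta\|\le6\alpha$ up to time $c\alpha^{-(L-2)}$. Until then, the loss is $C(0)+o(1)$. ∎

**Proof of Theorem 1.** Setting $W_1$ and $W_L$ to zero produces a saddle, so $d_{\mathrm s}(\theta(0))\lesssim\alpha$.

Choose $\epsilon$ such that $\mathcal V$ does not meet $(C_{\min},C_{\min}+2\epsilon]$. For $t\le t_\epsilon$, Theorem 2 gives $d_{\mathrm s}\gtrsim\alpha$. For $t\ge t_\epsilon$, the loss is at most $C_{\min}+\epsilon$, whereas every saddle within distance $1$ has loss above $C_{\min}+2\epsilon$. The loss is Lipschitz on $\{\|\theta\|\le M+1\}$, uniformly in $w$, so $d_{\mathrm s}\gtrsim1$ at these times.

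Finally, the trajectory is bounded and the loss is analytic. So it converges to a critical point, which cannot be a saddle. ∎

**Proof of Theorem 5.** Let $C(0)=c_0>\dots>c_J=C_{\min}$ be the elements of $\mathcal V$ that are at most $C(0)$. Choose levels $b_j\in(c_j,c_{j-1})$, and let $t_w^j$ be the time at which the loss equals $b_j$. We work on the event $\tau>t_\epsilon$, with $\epsilon=b_J-C_{\min}$.

By Lemma 8(4) with $k=\min\{n_0,n_L\}$, each $\theta_w(t_w^j)$ is within $O(\alpha)$ of a network supported on hidden subspaces of dimension $k$. The sums of these subspaces over $j$ fit in width $\bar w=J\bar n$. After a rotation $R_w$ and passage to a subsequence, the $J$ points therefore converge to inclusions of points $\theta^j(0)$.

The gradient is Lipschitz for $\|\cdot\|$ on bounded sets, uniformly in $w$, and $t_w^1\to\infty$. By Grönwall's inequality, the convergence extends to the gradient flow paths $\theta^j(t)$, for all $t\in\mathbb R$. Each path is bounded, and it is not constant because $b_j\notin\mathcal V$. So it converges at both ends to critical points with values in $\mathcal V$.

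If $\theta^j$ reaches the level $b_{j+1}$, then $\theta^{j+1}$ is a time shift of $\theta^j$, and we keep only one of the two. Otherwise $t_w^{j+1}-t_w^j\to\infty$, and both $\theta^j(+\infty)$ and $\theta^{j+1}(-\infty)$ have value $c_j$. By (7), the length of $\theta_w$ on $[t_w^j+t,\ t_w^{j+1}-t]$ tends to zero when $w\to\infty$ and then $t\to\infty$. Hence these two critical points coincide.

The same argument on $[0,t_w^1-t]$ shows that $\theta^1(-\infty)=0$. The last path ends at a value of $\mathcal V$ below $b_J$, that is, at a global minimum. Relabeling the paths that were kept finishes the proof. ∎

**Genericity of complementary costs.** The pairs $(A,G)$ with $A^TG=0$, $GA^T=0$, $\operatorname{Rank}A=k$ and $\operatorname{Rank}G=j$ form a manifold of dimension
$$k(\bar n-k)+j(\bar n-2k-j)=n_0n_L-(n_0-k-j)(n_L-k-j).$$
This is less than $n_0n_L$ when $k+j<\min\{n_0,n_L\}$. If $C-\langle\Xi,\cdot\rangle$ is not complementary, then $\Xi=\nabla C(A)-G$ for such a pair. These matrices $\Xi$ lie in finitely many $C^1$ images of lower-dimensional manifolds, so they form a null set. ∎
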